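# Linearized Darcy inference along chains of saddles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schubr showed that smooth conductivity functionals are root-$N$ estimable in the linearized Darcy experiment when perturbations are supported near one exact two-block saddle with block dimensions $\max(m,n)>4$. We determine how much of this survives when the support contains several saddles. For exact equal-rate saddles with $m\ge n$, an $L^2$ representer exists for every configuration and every smooth weight if and only if $m-n\ge4$. For $T=m-n\le3$, the infimum of the minimax exponents over configurations and weights is $(2s+1+3T/4)/(4s+8)$, however large the blocks are. The lower bound uses products of a planar spiral of saddle connections. It holds on every smooth bounded domain, with a positive source if $m>n$, and passes to the nonlinear experiment for $s>(m+n)/2+1$. The upper bound uses Yomdin's estimate for the growth of curves. It covers every smooth reference whose critical points in the support are nondegenerate saddles with nonnegative Hessian trace, without linearizability or transversality.

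## 1 Setting and results

Near one saddle, the singularity of the adjoint solution can be placed on the stable or the unstable manifold, where it soon leaves the support of the perturbations. A saddle connection can carry it to another saddle, which stretches it further. We construct references in which this stretching slows estimation by a power of $N$, and we prove that their exponents approach the worst possible one.

Let $\Omega\subset\mathbb R^d$ be a smooth bounded connected domain. The reference conductivity is one, and the reference potential $u_0\in C^\infty(\overline\Omega)$ vanishes on $\partial\Omega$. Put
$$b=\nabla u_0,\qquad g=\Delta u_0,\qquad Ph=\operatorname{div}(hb),\qquad A=-\Delta_D^{-1}P .$$
Fix a compact set $K\subset\Omega$, a weight $\psi\in C_c^\infty(\Omega)$, and $s\ge0$, $\eta>0$. In the linearized experiment one observes $Ah$ in Gaussian white noise of level $N^{-1/2}$. Let $R_N$ be the minimax mean absolute error for $\int h\psi$ over $\operatorname{supp}h\subset K$, $\|h\|_{H^s}\le\eta$. The nonlinear experiment replaces $Ah$ by the Dirichlet solution $u_f$ of $\operatorname{div}(f\nabla u_f)=g$, with $f=1+h>0$.

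A *representer* is a function $\Delta w$ with $w\in H^2\cap H_0^1$ and $b\cdot\nabla w=\psi$ on $K$. Its existence gives $R_N\le CN^{-1/2}$. A critical point is an *exact $(m,n)$ saddle* if $b=\lambda(x,-y)$ near it, for some $\lambda>0$ and orthonormal coordinates $(x,y)\in\mathbb R^m\times\mathbb R^n$. Write
$$d_T=1+\tfrac34T .$$

**Theorem 1.** *Let $m\ge n\ge1$ and $d=m+n$. Consider pairs $(u_0,K)$ for which every critical point in $K$ is an exact $(m,n)$ saddle. If $m-n\ge4$, a representer exists for every such pair and every $\psi$. If $m-n\le3$, then on every $\Omega$ some such pair and some $\psi$ have no representer. When $m>n$, this pair can be chosen with $g>0$ on $\overline\Omega$.*

**Theorem 2.** *Let $T\ge0$ be real. Suppose that at each critical point $p\in K$ the Hessian $H_p$ is invertible and indefinite, with $\operatorname{tr}H_p\ge T\|H_p\|_{\rm op}$. If $T\ge4$, every $\psi$ has a representer. If $T<4$, then for every $\psi$, $s\ge0$, $\eta>0$ and $\varepsilon>0$,*
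$$R_N\le C_\varepsilon N^{-(2s+d_T)/(4s+8)+\varepsilon}.$$

**Theorem 3.** *Let $m\ge n\ge1$ and $T=m-n\le3$, and let $k\ge8$ be an integer. On every $\Omega\subset\mathbb R^{m+n}$ there are a pair $(u_0,K)$ as in Theorem 1, with $g>0$ on $\overline\Omega$ if $m>n$, and a nonzero distribution $\mathcal L$ with the following property. If $\mathcal L(\psi)\ne0$, then for all $s\ge0$, $\eta>0$ and large $N$,*
$$R_N\ge\frac{c}{\log N}\,N^{-(2s+d_T+2(n-1)/k)/(4s+8)}.$$
*For $n=1$, $\mathcal L$ is evaluation at one of the saddles. The same bound holds in the nonlinear experiment when $s>(m+n)/2+1$.*

For exact $(m,n)$ saddles with $0\le m-n\le3$, Theorems 2 and 3 give
$$\inf_{u_0,K,\psi}\ \liminf_{N\to\infty}\frac{\log(1/R_N)}{\log N}=\frac{2s+1+\frac34(m-n)}{4s+8}.$$
When $n=1$, a single reference attains the infimum.

Nickl and Paternain [5] identified the transport obstruction to root-$N$ estimation in this model. Liu, Chang and Hu [4] found the linearized rates on full Sobolev balls when the potential has a single nondegenerate minimum. Their effective dimension is $\operatorname{tr}H/\lambda_{\max}(H)$, and they leave saddles and several critical points open.

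The closest result is Schubr's [6], in which $K$ lies in the chart of one exact saddle and $\psi$ is nonzero there. A representer then exists exactly when $\max(m,n)>4$. For equal rates and $n<m<4$, the exponent is $(2s+m)/(4s+8)$. Neither conclusion extends to supports containing several saddles. For $(2,1)$ saddles in $\mathbb R^3$, the effective dimension can fall from $2$ to $7/4$. For $(n+1,n)$ saddles with $n\ge4$, each saddle alone has a representer, yet finitely many together bring the effective dimension arbitrarily close to $7/4$.

Our examples have nontransverse connections, so they lie outside the Morse–Smale class whose transport operators are analyzed by Dang and Rivière [2]. We do not determine logarithmic factors, prove nonlinear upper bounds, or claim that Theorem 2 is sharp for unequal rates.

## 2 $L^2$ representers across several saddles

Assume the hypotheses of Theorem 2. Choose an open set $\mathcal U$ with $K\subset\mathcal U\Subset\Omega$ whose closure contains no further critical points. Let $\chi\in C_c^\infty(\mathcal U)$ satisfy $0\le\chi\le1$ and equal one near $K$. Let $0\le\nu\in C_c^\infty(\Omega)$ be positive on $\overline{\mathcal U}$ and equal to $1/\|H_p\|_{\rm op}$ near each saddle $p\in K$.

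Write $\Phi^t$ for the flow of $\nu b$ on $\mathbb R^d$, and put $F=\Phi^1$, $G=\Phi^{-1}$ and $v_0=\nu\chi\psi$. At each saddle,
$$\|DF\|\le e,\qquad \|DG\|\le e,\qquad \det DF\ge e^T.$$
Suppose that $W\in L^2$ is supported in $\operatorname{supp}\nu$ and
$$W-W\circ G=v_0\quad\text{on }\{\chi=1\}.\tag{1}$$
Then $w=\int_0^1W\circ\Phi^{-t}\,dt$ is supported in $\operatorname{supp}\nu$ and solves $b\cdot\nabla w=\psi$ near $K$. The map $W\mapsto w$ is bounded on $L^2$ and on $H^2$. It therefore suffices to solve (1).

We need orbit estimates that tolerate small jumps. Fix vectors $y_i$ with $\sum|y_i|\le1$. Set $z_i=Gz_{i-1}+y_i$ and $G_j(z_0)=z_j$. Let $E_j$ be the set of $z_0$ for which $z_0,\dots,z_j\in\overline{\mathcal U}$. All constants below are independent of $(y_i)$ and $j$. For every $\delta>0$ and $z_0\in E_j$,
$$\#\{i\le j:\ z_i\text{ has distance at least }\delta\text{ from the saddles}\}\le C_\delta.\tag{2}$$
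Indeed, $G$ never increases $u_0$ and decreases it by at least $c_\delta>0$ at these points. The jumps increase it by a bounded total amount.

We claim that for every $\varepsilon>0$,
$$\int_{E_j}\|DG_j\|\le C_\varepsilon e^{\varepsilon j}.\tag{3}$$
The proof is Yomdin's reparametrization argument for curves [7]; see also [1] for sequences of maps.

Fix integers $r\ge2$ and $L\ge1$, and let $M=\sup\|DG\|$. Call a curve on $[0,1]$ *small* if its derivatives of orders $1,\dots,r$ are bounded by $\delta$. Let $\gamma$ be small, and let $\widetilde\gamma$ be its image under $L$ consecutive steps. If $\delta=\delta(r,L)$ is small enough, then
$$|\widetilde\gamma^{(r)}|\le M^L\delta+C_{r,L}\delta^2\le2M^L\delta .$$
Cut $[0,1]$ into $\lceil(2M^L)^{1/r}\rceil$ equal intervals and rescale each to $[0,1]$. Each resulting curve has $r$th derivative at most $\delta$, so it is within $\delta$ of a polynomial $\pi$ of degree $r-1$.

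The parameters mapped into a given ball $B(a,\delta)$ lie in $\{|\pi-a|\le2\delta\}$, a union of at most $r$ intervals. After rescaling one of these, the curve stays within $3\delta$ of $a$ and has $r$th derivative at most $\delta$. The Landau–Kolmogorov inequality bounds the intermediate derivatives by $C_r\delta$. One more subdivision shows that the part of $\widetilde\gamma$ in $B(a,\delta)$ is covered by $C_rM^{L/r}$ small subcurves.

Cover $\overline{\mathcal U}$ by finitely many $\delta$-balls, including those centered at the saddles. For $z_0\in E_j$, record balls containing $z_L,z_{2L},\dots$, using a saddle ball whenever possible. By (2), the number of records is at most a polynomial in $j$ times $C^{j/L}$, where $C$ depends only on the number of saddles.

Now iterate the subdivision along each record. For any line, the image under $G_j$ of its part in $E_j$ has length at most a polynomial in $j$ times $(C_r'M^{L/r})^{j/L}$. Choose $r$ large and then $L$ large. Integration over the lines parallel to each coordinate axis gives (3).

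Next we show that for some $c>0$,
$$|E_j|\le Ce^{-cj}.\tag{4}$$
At each saddle, $DG$ is symmetric and hyperbolic, with an eigenvalue larger than one. Nearby matrices preserve an expanding cone. For small $\delta$, the derivative over $t$ consecutive steps in one saddle ball therefore has norm at least $ce^{ct}$.

A step with $|y_i|\le\delta$ cannot join different saddle balls, and at most $1/\delta$ steps have $|y_i|>\delta$. By (2), the orbit consists of boundedly many stays in saddle balls and boundedly many other steps. Put $\Xi=\max_{i\le j}\log\|DG_i(z_0)\|\ge0$. A stay of length $t$ beginning at time $a$ satisfies $ct-C(a+1)\le\Xi$. Induction over the stays gives $j\le C(\Xi+1)$. Thus $\max_{i\le j}\|DG_i\|\ge ce^{cj}$ on $E_j$, and (4) follows from (3) and Markov's inequality.

Finally let $O_l=\{z:Fz,\dots,F^lz\in\overline{\mathcal U}\}$. On this set, for $r\ge1$,
$$|D^rF^l|\le C_{r,\varepsilon}e^{(1+\varepsilon)rl},\qquad \det DF^l\ge c_\varepsilon e^{(T-\varepsilon)l}.\tag{5}$$
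For the determinant and for $r=1$, this follows from (2), on every segment of the orbit. For $r\ge2$, the chain rule expresses $D^rF^{i+1}$ as $DF\cdot D^rF^i$ plus products of lower derivatives of total order $r$. Induction on $r$ and summation of this recurrence give (5).

With no jumps, $F^lO_l\subset E_{l-1}$. Hence, after decreasing $c$,
$$|O_l|\le Ce^{-(T+c)l}.\tag{6}$$

Define $\mathcal Bq=(\chi q)\circ F$. Then $\mathcal B^lq$ is supported in $O_l$. For bounded $q$, (6) and a shift of the summation index show that
$$W_q=-\sum_{l\ge1}\mathcal B^lq\quad\text{converges in }L^2,\qquad W_q-W_q\circ G=q\quad\text{on }\{\chi=1\}.\tag{7}$$
By (5) and (6), $\|\mathcal B^lv_0\|_{H^2}^2\le C_\varepsilon e^{(4-T-c+\varepsilon)l}$. If $T\ge4$, the series for $W_{v_0}$ converges in $H^2$. This proves the existence statements in Theorems 1 and 2.

## 3 An upper bound by transport in both directions

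Let $T<4$ and put
$$\omega=N^{1/(2s+4)},\qquad \rho=\omega^{-(1-T/4)}.$$
These scales satisfy
$$\rho^{-3}=\rho\,\omega^{4-T}=\omega^{4-d_T}.\tag{8}$$
We transport $v_0$ forward and smooth it at scale $\rho$ after each step. The part removed by smoothing is transported backward. The first two expressions in (8) will be the variance costs of these two operations.

Take $J=\lceil C_0\log\omega\rceil$, with $C_0$ so large that $e^{-cJ}\le\omega^{-4}$ in (4) and (6). For large $N$ we have $J\rho\le1$. Write $X\lessapprox Y$ if $X\le C_\varepsilon\omega^\varepsilon Y$ for every $\varepsilon>0$, uniformly in the indices $j,l\le J$.

Let $\theta$ be an even smooth probability density supported in the unit ball, and put $\theta_\rho=\rho^{-d}\theta(\cdot/\rho)$. For $1\le j\le J$ define
$$\widetilde v_j=\chi\,(v_{j-1}\circ G),\qquad v_j=\begin{cases}\theta_\rho*\widetilde v_j,&j<J,\\0,&j=J,\end{cases}\qquad q_j=\widetilde v_j-v_j .$$
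Telescoping and (7) show that (1) is solved by
$$W=\sum_{j=0}^{J-1}v_j-\sum_{j=1}^J\sum_{l\ge1}\mathcal B^lq_j.\tag{9}$$

The value $\widetilde v_j(z_0)$ is the average of $\chi(z_0)\cdots\chi(z_{j-1})v_0(Gz_{j-1})$ over independent jumps with density $\theta_\rho$. Thus (3) and (4) give
$$\|\widetilde v_j\|_\infty\le C,\qquad\|\nabla\widetilde v_j\|_1\lessapprox1,\qquad\|\widetilde v_J\|_1\le C\rho.$$
It follows that $\|q_j\|_\infty\le C$ and $\|q_j\|_1\lessapprox\rho$. Also $\|D^2v_j\|_\infty\le C\rho^{-2}$ and $\|D^2v_j\|_1\lessapprox\rho^{-1}$. Using the determinant bound in (5), we obtain
$$\|v_j\|_{H^2}^2\lessapprox\rho^{-3},\qquad\|\mathcal B^lq_j\|_2^2\lessapprox\rho e^{-Tl}.\tag{10}$$

The chain rule alone would allow $\mathcal B^lq_j$ to oscillate at frequency $\rho^{-1}e^l$. The main point is that the product can be replaced by a maximum. For each $r\ge1$ and $0\le l\le\log\omega$, we claim that
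$$|D^r(v_j\circ F^l)|\lessapprox\max(\rho^{-1},e^l)^r\quad\text{on }O_l.\tag{11}$$
The cases $j=0$, $j=J$ and $l=0$ are immediate. Otherwise, for $z\in O_l$ put $\bar z_i=F^{l+1-i}z$, $1\le i\le l$. Then
$$v_j(F^lz)=\int\theta_\rho(z_1-\bar z_1)\prod_{i=2}^j\theta_\rho(z_i-Gz_{i-1})\prod_{i=1}^j\chi(z_i)\;v_0(Gz_j)\,dz_1\cdots dz_j .$$
Substitute $z_i=\bar z_i+\xi_i$ for $i\le\min(j,l)$, leaving the other variables unchanged.

On the support of the integrand,
$$|\xi_i|\lessapprox\rho e^i.$$
To see this, note that $|\xi_1|\le\rho$ and $|\xi_i|\le\rho+|G(\bar z_{i-1}+\xi_{i-1})-G(\bar z_{i-1})|$. Choose $\delta$ so that $G$ has Lipschitz constant at most $e^{1+\varepsilon}$ on each saddle ball of radius $2\delta$. By (2), $|\xi_i|\le C_\varepsilon\rho e^{(1+\varepsilon)i}$ up to and including the first index with $|\xi_i|>\delta$. From then on the right side exceeds $\delta$, while $|\xi_i|\le\operatorname{diam}\mathcal U$. The bound therefore persists with a larger constant.

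Now differentiate in $z$ with the new integration variables fixed. The first kernel is independent of $z$. For $2\le i\le\min(j,l)$, the $i$th kernel depends on $z$ only through
$$G(\bar z_{i-1}+\xi_{i-1})-G(\bar z_{i-1})=\int_0^1DG(\bar z_{i-1}+t\xi_{i-1})\,\xi_{i-1}\,dt .$$
By (5), a derivative of order $a\ge1$ of this expression is $\lessapprox\rho e^ie^{a(l-i)}\le\rho e^{al}$. The factor $\rho$ cancels the scale of the kernel.

The kernel with index $l+1$, if present, depends on $z$ through $\bar z_l=Fz$. It costs at most $C\rho^{-1}$ per derivative. Later kernels are independent of $z$. Derivatives of order $a$ of the factors $\chi$ and $v_0$ are $\lessapprox e^{al}$.

There are $O(J^r)$ terms in an $r$th derivative, and each has at most $r$ differentiated kernels. Integrate their absolute values successively, beginning with the last variable. Every undifferentiated kernel has integral one. This proves (11).

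By (5) and (11), $\|\mathcal B^lq_j\|_{H^r}\lessapprox\max(\rho^{-1},e^l)^r$. Combine this with (10) and the inequality $\|v\|_{H^2}\le\|v\|_2^{1-2/r}\|v\|_{H^r}^{2/r}$. Since $\rho e^{-Tl}\ge\omega^{-5}$ and $r$ is arbitrary,
$$\|\mathcal B^lq_j\|_{H^2}^2\lessapprox\rho e^{-Tl}\max(\rho^{-1},e^l)^4\le\omega^{4-d_T},\qquad 1\le l\le\log\omega.$$
For $\log\omega<l\le J$, (10) bounds the squared $L^2$ norm by $\lessapprox\rho\omega^{-T}=\omega^{-d_T}$. The terms with $l>J$ have total $L^2$ norm $\lessapprox\omega^{-2}$, by (6). Splitting (9) at $l=\log\omega$ gives a solution $w=w_1+w_2$ of $b\cdot\nabla w=\psi$ on a fixed neighborhood of $K$, with
$$\omega^{-2}\|w_1\|_{H^2}+\|w_2\|_2\lessapprox\omega^{-d_T/2}.\tag{12}$$

As in [4], we regularize at frequency $\omega$. Let $\mathcal J$ be convolution with $\omega^d\varphi(\omega\,\cdot)$, where $\varphi\in C_c^\infty$ is even, has mass one, and has sufficiently many vanishing higher moments. For a first-order differential operator $X$ with smooth compactly supported coefficients, and fixed $a\ge0$ and $t\in\mathbb R$,
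$$\|[X,\mathcal J]v\|_{H^{t-a}}+\|(1-\mathcal J)v\|_{H^{t-a}}\le C\omega^{-a}\|v\|_{H^t}.\tag{13}$$
The norms here are on $\mathbb R^d$. Indeed, the symbols $\omega^a(1-\widehat\varphi(\xi/\omega))$ are bounded in $S^a_{1,0}$. Their commutators with $X$ are bounded in the same class, whose operators map $H^t$ to $H^{t-a}$ [3, §18.1].

Estimate $\int h\psi$ by pairing the observation with $\Delta\mathcal Jw$. By (12), the standard deviation is $\lessapprox N^{-1/2}\omega^{2-d_T/2}=\omega^{-s-d_T/2}$. After cutting off $b$ outside a neighborhood of $K$, the bias is
$$\big\langle h,\ [b\cdot\nabla,\mathcal J]w+(\mathcal J-1)\psi\big\rangle .$$
Apply (13) with $a=s+2$ to $w_1$ and $\psi$, and with $a=s$ to $w_2$. The bias is also $\lessapprox\omega^{-s-d_T/2}$. This proves Theorem 2.

## 4 Lower bounds from a spiral of saddle connections

Fix $m,n,T,k$ as in Theorem 3. Constants may depend on $k$. Let $\mathsf R$ be the counterclockwise rotation of $\mathbb R^2$ by a right angle, and set
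$$p_0=0,\qquad p_{j+1}=p_j+\ell_j\mathsf R^je_1,\qquad\ell_j=k+20-j,\qquad -k\le j\le k.$$
The lengths decrease strictly, so the polygon $\Gamma$ through these points is an embedded spiral. Near its $j$th edge, use coordinates $\zeta=p_j+\mathsf R^j(\alpha,\beta)$.

Choose a smooth nonincreasing function $a_j$, equal to one for $\alpha\le5$, with $a_j(\ell_j-\alpha)=-a_j(\alpha)$. Let $V_j''=a_j$, $V_j'(0)=0$ and $V_{j+1}(0)=V_j(\ell_j)$. Then $V_j'>0$ on $(0,\ell_j)$. Define
$$Q=V_j(\alpha)-\tfrac12a_j(\alpha)\beta^2 .$$
The coordinates of the next edge are $(\alpha',\beta')=(\beta,\ell_j-\alpha)$. Near the common vertex, both formulas equal $V_{j+1}(0)+\frac12(\alpha'^2-\beta'^2)$. Thus $Q$ is smooth on a thin neighborhood of $\Gamma$, and its only critical points there are the vertices. Its gradient flow $\Psi^t$ and its Laplacian are given by
$$\dot\alpha=V_j'(\alpha)-\tfrac12a_j'(\alpha)\beta^2,\qquad\dot\beta=-a_j(\alpha)\beta,\qquad\Delta Q=-\tfrac12a_j''(\alpha)\beta^2.\tag{14}$$

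For small $\sigma>0$, every $\zeta\in[1,2]\times[\sigma,2\sigma]$ satisfies
$$\operatorname{dist}(\Psi^t\zeta,\Gamma)\le C\sqrt\sigma,\qquad C^{-1}\le\det D\Psi^t(\zeta)\le C,\qquad|t|\le k\log(1/\sigma).\tag{15}$$
Indeed, crossing $1\le\alpha\le\ell_j-1$ takes bounded time and multiplies $\beta$ by a positive factor bounded above and below. At the next vertex, the linear flow takes $(\alpha',\beta')=(\beta,1)$ to $(1,\beta)$ in time $\log(1/\beta)$. This passage preserves area and stays within $\sqrt\beta$ of $\Gamma$. The same description applies backward, and there are $k+1$ vertices in each direction.

Write $\Gamma_\delta$ for the open $\delta$-neighborhood of $\Gamma$, with $\delta$ small and fixed. On $\mathbb R^T\times(\mathbb R^2)^n$ put
$$U=\tfrac12|x|^2+\sum_{i=1}^nQ(\zeta_i),\qquad K=\{|x|\le2\}\times\overline{\Gamma_\delta}^{\,n}.$$
The variable $x$ is absent when $T=0$. All critical points of $U$ in $K$ are exact $(m,n)$ saddles. Section 5 supplies $u_0$ with $\nabla u_0=\nabla U$ near $K$.

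We first work in the variables $\zeta\in\mathbb R^{2n}$. Let $\Psi^t$ act in every factor, and let $\Psi^t_*$ denote pushforward of densities. With $P_0v=\operatorname{div}_\zeta(v\nabla_\zeta U)$, we have $\partial_t\Psi_*^tv=-P_0\Psi_*^tv$. Keep $\omega$ and $\rho$ from Section 3, and put
$$\sigma=\omega^{-2/k}\ge\rho,\qquad\Lambda_0=(\rho\sigma^{n-1})^{-1/2}.$$
We construct smooth functions $h_0$ whose sources $S=P_0h_0$ satisfy
$$\begin{gathered}\|h_0\|_1\le C\log\omega,\qquad\|h_0\|_2\le C\Lambda_0\log\omega,\\ \|S\|_1\le C,\qquad\|S\|_2\le C\Lambda_0,\qquad\|S\|_{H^{-2}}\le C\rho^2\Lambda_0,\\ h_0\to\mathcal L_0\ne0\quad\text{and}\quad S\to0\quad\text{as distributions}.\end{gathered}\tag{16}$$
In addition, the backward orbits of $\operatorname{supp}h_0$ will stay within $o(1)$ of $\Gamma^n$ for time $\log\omega$, with Jacobians bounded above and below.

Call $v$ *$\epsilon$-balanced* if it is supported in a slab of width $O(\epsilon)$ and its moments of orders zero and one vanish on every line normal to the slab. Such a function is the second normal derivative of a function supported in the slab. Hence
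$$\|v\|_{H^{-2}}\le C\epsilon^2\|v\|_2,\qquad|\langle v,\varphi\rangle|\le C\epsilon\|v\|_1\|\varphi\|_{C^1}.\tag{17}$$

Suppose first that $n=1$. We use a one-sided version of Schubr's transit [6, §4]. Choose $\vartheta\in C_c^\infty(1,2)$ with
$$\int\vartheta(z)\,dz=\int z\vartheta(z)\,dz=0,\qquad\int\vartheta(z)\log z\,dz=-1 .$$
Let $\chi_0$ be smooth, equal to one on $[0,1]$ and zero on $[2,\infty)$. On the quadrant $\alpha,\beta>0$ at $p_0$, set
$$h_0=\rho^{-1}\vartheta(\alpha\beta/\rho)\chi_0(\alpha)\chi_0(\beta),$$
and extend by zero. For small $\rho$,
$$S=\rho^{-1}\vartheta(\alpha\beta/\rho)\big(\alpha\chi_0'(\alpha)-\beta\chi_0'(\beta)\big).$$
Both terms are $\rho$-balanced, so direct integration and (17) give the norm bounds in (16) and $S\to0$. The orbit requirement follows from (15), since $\log(2/\rho)+\log\omega\le k\log(1/\rho)$.

For a test function $\varphi$, write $\widetilde\varphi=\chi_0(\alpha)\chi_0(\beta)\varphi$ and $I(t)=\int_0^\infty\widetilde\varphi(\alpha,t/\alpha)\,d\alpha/\alpha$. As $t\downarrow0$,
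$$tI'(t)=\int_0^\infty(\partial_2\widetilde\varphi)(t/\beta,\beta)\,d\beta\longrightarrow-\varphi(0).$$
Therefore $\int h_0\varphi=\int\vartheta(z)\,(I(\rho z)-I(\rho))\,dz\to\varphi(0)$. Thus (16) holds with $\mathcal L_0=\delta_0$.

Now suppose that $n\ge2$. We place a packet on the connection from $p_0$ to $p_1$ in the first factor, and use the other factors as a clock. Fix $t_0$ so that $\Psi^{t_0}([1,2]\times\{0\})$ lies within distance one of $p_1$.

In the variables $(\alpha,z)$, with $\beta=\rho z$, the equations (14) depend smoothly on $\rho^2$. At $\rho=0$ they preserve area and $V_0'(\alpha)z$. Their time-$t_0$ map on $[1,2]^2$ is therefore
$$y:=\ell_0-\alpha(t_0)=c_0/\alpha,\qquad z(t_0)=\alpha^2z/c_0,$$
with $c_0>0$. The operators
$$\mathsf D_1=\alpha\partial_\alpha,\qquad\mathsf D_2=2z\partial_z-\alpha\partial_\alpha$$
commute, and $\mathsf D_2$ becomes $y\partial_y$ in the final coordinates. Take $\varkappa\in C_c^\infty(1,2)$ of integral one, and define
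$$\Theta=(\mathsf D_1+1)(\mathsf D_1+2)(\mathsf D_2+1)(\mathsf D_2+2)\,[\varkappa(\alpha)\varkappa(z)].$$
We have $(y\partial_y+1)(y\partial_y+2)v=\partial_y^2(y^2v)$. Hence the zeroth and first moments of $\Theta$ vanish in $\alpha$, and those of its image under the limiting map vanish in $y$.

Put $\tau=\log(1/\rho)-C_1$, with $C_1$ a large constant. Using the coordinates of edge zero in every factor, set
$$\phi=\rho^{-1}\Theta(\alpha_1,\beta_1/\rho)\prod_{i=2}^n\sigma^{-1}\varkappa(\alpha_i)\varkappa(\beta_i/\sigma),\qquad h_0=\int_{-\tau}^{\tau}\Psi_*^t\phi\,dt .$$
Then $S=\Psi_*^{-\tau}\phi-\Psi_*^\tau\phi$. Since $\tau+\log\omega\le2\log\omega=k\log(1/\sigma)$, (15) applies in every factor. It gives the orbit requirement and the $L^1$ and $L^2$ bounds in (16).

For $-\tau\le t\le0$, the first factor moves by the linear flow at $p_0$, so $\Psi_*^t\phi$ is $e^{-|t|}$-balanced. At time $t_0$, its rescaled flow map differs from the limiting map by $O(\rho^2)$ in $C^1$. From then until time $\tau$, it moves by the linear flow at $p_1$. For $t_0\le t\le\tau$, the density $\Psi_*^t\phi$ is therefore $e^{-t}$-balanced up to an error of size $O(\rho^2)$ in $L^1$ and $O(\rho^2\Lambda_0)$ in $L^2$.

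By (17), this gives the $H^{-2}$ bound for $S$, the convergence $S\to0$, and
$$|\langle\Psi_*^t\phi,\varphi\rangle|\le Ce^{-|t|}\|\varphi\|_{C^1},\qquad|t|\le\tau .$$
Dominated convergence now yields $h_0\to\mathcal L_0$, where
$$\mathcal L_0(\varphi)=\int_{\mathbb R}\left[\int\vartheta_1(\alpha_1)\prod_{i\ge2}\varkappa(\alpha_i)\;\varphi\big(\Psi^t(\alpha_1,0),\dots,\Psi^t(\alpha_n,0)\big)\,d\alpha\right]dt$$
and $\vartheta_1=\int\Theta\,dz=\mathsf D_1(\mathsf D_1+1)^2(\mathsf D_1+2)\varkappa\ne0$.

To see that $\mathcal L_0\ne0$, take $\varphi=\varphi_0(\alpha_1/\alpha_2)\,\alpha_2\varkappa(\alpha_2)$ near the product of the zeroth edges. The flow is linear wherever the integrand is nonzero, so
$$\mathcal L_0(\varphi)=\iint\vartheta_1(\alpha_1)\varkappa(\alpha_2)\varphi_0(\alpha_1/\alpha_2)\,d\alpha_1\,d\alpha_2 .$$
In logarithmic variables, this pairs $\varphi_0$ with a convolution of two nonzero compactly supported functions. It is nonzero for some $\varphi_0$, which completes (16).

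It remains to add the expanding variable $x$. If $T=0$, take $h=h_0$. Otherwise let $\kappa$ be an even smooth probability density supported in the unit ball of $\mathbb R^T$. Put
$$\kappa_t(x)=e^{Tt}\kappa(e^tx),\qquad\dot\kappa_t=\partial_t\kappa_t=\operatorname{div}(x\kappa_t),\qquad t_*=\log\omega,\qquad S_t=\Psi_*^{-t}S.$$
The product $\kappa_{t_*}h_0$ alone would create the large source $\kappa_{t_*}S$. The spiral lets us transport its excess backward within $K$. Define
$$h=\kappa_{t_*}h_0+\int_0^{t_*}(\kappa_{t_*}-\kappa_t)S_t\,dt.\tag{18}$$
This function is supported in a fixed compact subset of $\operatorname{int}K$. Since $\partial_tS_t=P_0S_t$,
$$P\big[(\kappa_{t_*}-\kappa_t)S_t\big]=\dot\kappa_{t_*}S_t+\partial_t\big[(\kappa_{t_*}-\kappa_t)S_t\big].$$
Integration gives the exact identity
$$Ph=\kappa S+\dot\kappa_{t_*}\Big(h_0+\int_0^{t_*}S_t\,dt\Big).$$

The function $\dot\kappa_0$ is even and has mass zero, so its Fourier transform vanishes to second order. Scaling gives $\|\dot\kappa_{t_*}\|_{H^{-2}(\mathbb R^T)}\le C\omega^{T/2-2}$. Also $\|S_t\|_2\le C\Lambda_0$ and $\rho^2=\omega^{T/2-2}$. Thus (16) implies, for $T=0$ as well,
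$$\|h\|_2+\omega^2\|Ph\|_{H^{-2}}\le C\Lambda,\qquad\Lambda=\omega^{T/2}\Lambda_0\log\omega=\omega^{d_T/2+(n-1)/k}\log\omega.\tag{19}$$

Set $\mathcal L(\psi)=\mathcal L_0(\psi(0,\cdot))$. The first term of (18), paired with $\psi$, equals $\langle h_0,\psi(0,\cdot)\rangle+O(\omega^{-1}\log\omega)$. In the second term, the pairing at time $t$ is at most $Ce^{-t}\|S\|_1$ in absolute value, because both kernels have mass one. For fixed $t$ it tends to zero, since $S\to0$. Dominated convergence gives $\int h\psi\to\mathcal L(\psi)$.

Suppose $\mathcal L(\psi)\ne0$. With $\mathcal J$ from (13) and a small fixed $\gamma>0$, compare zero with
$$\widetilde h=\gamma\,\omega^{-s}\Lambda^{-1}\mathcal Jh .$$
For large $N$ it is supported in $K$. By (13) and (19),
$$\|\widetilde h\|_{H^s}\le C\gamma,\qquad\|P\widetilde h\|_{H^{-2}}\le C\gamma N^{-1/2},\qquad\Big|\int\widetilde h\psi\Big|\ge c\gamma\,\omega^{-s}\Lambda^{-1}.$$
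For the last inequality, take enough vanishing moments that $\Lambda\|(1-\mathcal J)\psi\|_2\to0$.

We finish with the duality argument used in [4, 6]. Let $L_f=\operatorname{div}(f\nabla)$ with Dirichlet conditions. The difference of the two means is $-L_f^{-1}P\widetilde h$, with $f=1$ in the linearized experiment and $f=1+\widetilde h$ in the nonlinear one. In the latter case, $s>d/2+1$ makes $f$ close to one in $C^1$.

In both cases $L_f^{-1}:L^2\to H^2$ is uniformly bounded. By self-adjointness and the interior support, the means differ by at most $C\gamma N^{-1/2}$ in $L^2$. The Kullback–Leibler divergence is at most $C\gamma^2$, and Le Cam's two-point bound gives risk at least $c\,\omega^{-s}/\Lambda$. This is the bound in Theorem 3.

## 5 A positive source on any domain

Let $\mathcal O=\{|x|<3\}\times\Gamma_{2\delta}^n$. By (14), $\Delta U=T+O(\delta^2)$ on $\mathcal O$. This is positive for small $\delta$ when $T\ge1$. After translating and dilating $\Omega$, we may assume $\overline{\mathcal O}\subset\Omega$. Undoing this change preserves exact saddles and the sign of the source, and alters the estimates of Section 4 only by constants.

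Every point outside $\mathcal O$ can be joined to infinity outside $\mathcal O$. Take a smooth relatively compact neighborhood of $K$ in $\mathcal O$ and fill in the bounded components of its complement. This gives a smooth open set $\Omega'$ with $K\subset\Omega'\Subset\mathcal O$ and connected exterior. In particular, every component of $\Omega\setminus\overline{\Omega'}$ reaches $\partial\Omega$.

On $\Omega\setminus\overline{\Omega'}$, solve
$$\Delta v=\epsilon,\qquad v|_{\partial\Omega'}=0,\qquad v|_{\partial\Omega}=1 .$$
For $\epsilon=0$ the solution is positive off $\partial\Omega'$, and Hopf's lemma gives a nonzero normal derivative on $\partial\Omega'$. It therefore remains positive for some small $\epsilon>0$, which we fix.

Choose a smooth function $\Upsilon$ that vanishes on $(-\infty,0]$ and has $\Upsilon',\Upsilon''>0$ on $(0,\infty)$. Set $Z=\Upsilon(v)$ outside $\Omega'$ and $Z=0$ inside. Then $Z\in C^\infty(\overline\Omega)$, and
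$$\Delta Z=\Upsilon''(v)|\nabla v|^2+\epsilon\Upsilon'(v)>0\quad\text{on }\overline\Omega\setminus\overline{\Omega'}.$$
Take $\chi_1\in C_c^\infty(\mathcal O)$ equal to one near $\overline{\Omega'}$, and put
$$u_0=\chi_1U+C_2\big(Z-\Upsilon(1)\big).$$
This potential has zero trace and differs from $U$ by a constant near $K$.

If $T\ge1$, its Laplacian is positive on the interior of $\{\chi_1=1\}$. On the remaining compact set $\Delta Z$ has a positive minimum, so a large $C_2$ gives $g>0$ on all of $\overline\Omega$. This completes the proof of Theorem 3.

Finally, $d_T\le13/4$ for $T\le3$. Choose $k$ so large that $d_T+2(n-1)/k<4$. Theorem 3 then gives $\sqrt N R_N\to\infty$ whenever $\mathcal L(\psi)\ne0$, so these weights have no representer. This completes the proof of Theorem 1.
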